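\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newcommand{\proba}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title{Counting Steal Requests with One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When processors keep separate lists of tasks, the time lost by the schedule is
measured by the number of steal requests. The main theorem of Tchiboukdjian,
Gast and Trystram's \emph{Decentralized List Scheduling} concerns a nonnegative
potential that contracts in expectation, by a factor depending on the current
number of requests. It bounds, in probability and in expectation, the number of
requests sent before the potential falls below~$1$.

We prove this theorem, with the same hypotheses and constants, by adding two
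one-line inequalities and summing over time. The proof needs no backward
induction, no martingale theorem and no lower bound on the final potential. We
then derive in a few lines the bound $W/m+3.24\log_2W+2.56$ on the expected
makespan of $W\ge1$ unit independent tasks on $m\ge2$ processors, in the
synchronous model of these authors.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivations}

Work stealing is a standard way to schedule tasks without a shared list. Every
processor works from its own queue and, when this queue is empty, asks a random
processor for work. If executing a task and sending a request both take one
step, then $m$ processors that execute $W$ tasks and send $R$ requests finish
at time $(W+R)/m$. The price of decentralization is therefore given by $R$.

Tchiboukdjian, Gast and Trystram~\cite{TGT} bound $R$ in two stages. They first
exhibit a potential that contracts in expectation by a factor $h(r)$ in any
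step with $r$ requests. Their main theorem \cite[Theorem~1]{TGT} then converts
this contraction into a bound on $R$. The difficulty in the second stage is
that the number of requests in a step depends on the past and may be zero. This
note gives a simpler proof of that theorem.

\subsection{Related works}

The classical bounds for work stealing are due to Blumofe and
Leiserson~\cite{BL} and, with a potential function, to Arora, Blumofe and
Plaxton~\cite{ABP}. Gu, Napier and Sun~\cite{GNS} give a simplified asymptotic
analysis for fork-join computations, which does not deal with general
potentials. The framework considered here comes from~\cite{ISAAC,TGT}. The proof
in~\cite{TGT} fixes a time horizon and establishes a family of conditional tail
bounds by backward induction, distinguishing two cases at each step. It then
removes the horizon by monotone convergence.

The closest work, and the shortest earlier argument we know of, is due to Gast,
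Khatiri, Trystram and Wagner \cite[Lemma~4.3]{GKTW}, for work stealing with
latency. They multiply the potential by an exponential of the number of past
requests, which yields a supermartingale. They apply Doob's optional stopping
theorem, bound the final potential from below using the rules of their
scheduler, and conclude with the inequalities of Jensen and Markov. We borrow
their exponential weight. Their argument does not give the theorem
of~\cite{TGT} as it stands, because there the potential may jump to zero.

When the number of requests per step is constant, the statement is a form of
the multiplicative drift theorem~\cite{DJW,DG}, whose tail bound follows from
Markov's inequality at a fixed time \cite[Theorem~5]{LS}. The two other devices
that we use are also classical. Telescoping expectations is how the additive
drift theorem is proved in \cite[Theorem~1]{LS}. Splitting an event according
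to a first passage time underlies the maximal inequalities of Kolmogorov and
Ville~\cite{Ville}. One could also complete the argument of~\cite{GKTW} by
quoting Ville's inequality, but this moves the stopping argument into the quoted
result.

\subsection{Contributions}

\begin{itemize}
\item We prove both parts of \cite[Theorem~1]{TGT} from first principles. The
simplification is to discard the weighted potential just \emph{before} the step
in which the request counter reaches a given level. The amount discarded pays
for the probability of reaching this level, and the final potential plays no
role.
\item We give a short, complete proof of the makespan bound for unit
independent tasks \cite[Theorem~3]{TGT}, with the same factor $3.24$. One
concavity inequality replaces the maximization over the number of requests.
\end{itemize}

\subsection{Content}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:thm} proves the
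main theorem, and Section~\ref{sec:unit} applies it to unit tasks.
Section~\ref{sec:conclusion} compares the proofs.

\section{Model and notations}
\label{sec:model}

There are $m$ processors and time is discrete. Step $t$ leads from time $t$ to
time $t+1$, and the filtration $(\F_t)_{t\ge0}$ records the history of the
system. The main theorem involves only two $\F_t$-measurable random variables:
\begin{itemize}
\item the number $r_t\in\{0,\dots,m\}$ of steal requests sent during step $t$
(in a schedule, this is the number of queues that are empty at time $t$);
\item the potential $\Phi_t\ge0$, whose initial value $\Phi_0$ is given.
\end{itemize}
We write
\[
  S_t=\sum_{s<t}r_s,\qquad
  \tau=\inf\{t:\Phi_t<1\},\qquad
  R=\sum_{s<\tau}r_s .
\]
We do not assume that $\tau$ is finite. Since $R=0$ when $\Phi_0<1$, we take
$\Phi_0\ge1$, as is implicit in~\cite{TGT}.

\section{Principle of the analysis and main theorem}
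\label{sec:thm}

Suppose that each request divides the expected potential by at least $a>1$.
Then the expectation of the weighted potential $a^{S_t}\Phi_t$ cannot grow.
Moreover, the counter is known one step ahead: $S_{t+1}=S_t+r_t$ is
$\F_t$-measurable. We can therefore discard the weighted potential when the
counter is about to reach a level $x$. If this happens before $\tau$, we discard
at least $a^{x-m}$. On average we cannot discard more than $\Phi_0$, so this
event has probability at most $\Phi_0/a^{x-m}$.

\begin{theorem}[{\cite[Theorem~1]{TGT}}]
\label{thm:main}
In the setting of Section~\ref{sec:model}, let $h:\{0,\dots,m\}\to[0,1]$ be such
that, for every $t$,
\[
  \expect{\Phi_{t+1}\mid\F_t}\le h(r_t)\,\Phi_t .
\]
Put $\lambda=\max_{1\le r\le m}\frac{r}{-m\log_2h(r)}$, and suppose that
$0<\lambda<\infty$ so that the bounds are meaningful. Then
\begin{itemize}
\item[(i)] $\proba{R\ge m\lambda\log_2\Phi_0+m+u}\le2^{-u/(m\lambda)}$ for every
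$u\ge0$;
\item[(ii)] $\expect{R}\le m\lambda\log_2\Phi_0+m\bigl(1+\frac{\lambda}{\ln2}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a=2^{1/(m\lambda)}$. The definition of $\lambda$ and $h(0)\le1$ give
$a^rh(r)\le1$ for $0\le r\le m$. Fix $x>0$ and set
\[
  z_t=\expect{a^{S_t}\Phi_t\,\ind{S_t<x}},\qquad
  A_t=\{t<\tau,\ S_t<x\le S_{t+1}\}.
\]
Since $S_{t+1}$ is $\F_t$-measurable, conditioning on $\F_t$ gives
\begin{equation}
  z_{t+1}\le\expect{a^{S_t}\Phi_t\,\ind{S_{t+1}<x}}.
  \label{eq:kept}
\end{equation}
On $A_t$ we have $\Phi_t\ge1$ and $S_t\ge x-m$, so
\begin{equation}
  a^{x-m}\,\proba{A_t}\le\expect{a^{S_t}\Phi_t\,\ind{S_t<x\le S_{t+1}}}.
  \label{eq:discarded}
\end{equation}
The two right-hand sides add up to $z_t$. Hence
$z_{t+1}+a^{x-m}\proba{A_t}\le z_t$, which telescopes because
$0\le z_t\le z_0=\Phi_0$. If $R\ge x$, the integer counter reaches $x$ during
some step $t<\tau$, that is, some $A_t$ occurs. Therefore
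\[
  \proba{R\ge x}\le\sum_{t\ge0}\proba{A_t}\le\Phi_0\,a^{m-x}.
\]
Let $x_0=m\lambda\log_2\Phi_0+m$. Taking $x=x_0+u$ gives (i), and (ii) follows
from
\[
  \expect{R}=\int_0^\infty\proba{R\ge x}\,dx
  \le x_0+\int_0^\infty a^{-u}\,du=x_0+\frac{m\lambda}{\ln2}.\qedhere
\]
\end{proof}

\noindent\emph{Remark.}
The following abstract process is not needed for the proof, but it shows why we
avoid looking at time $\tau$. Let $\rho=2^{-1/\lambda}$, $h(r)=\rho^{r/m}$,
$r_t=m$ and $\Phi_0=1$. At each step, independently, keep the potential with
probability $\rho$ and set it to $0$ otherwise. Then
$\proba{R\ge m+jm}=\rho^j$ for every integer $j\ge0$, so (i) is an equality at
$u=jm$. Here $\Phi_\tau=0$ and
\[
  \expect{a^R}=\sum_{j\ge1}(1-\rho)\rho^{j-1}\rho^{-j}=\infty .
\]
Thus the finite bound on $\expect{a^R}$, from which \cite{GKTW} deduces its
estimates, can fail under the hypotheses of Theorem~\ref{thm:main}.

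\section{Unit independent tasks}
\label{sec:unit}

We consider the scheduler of \cite[Section~4]{TGT}. Initially, $W\ge1$ unit
tasks are placed arbitrarily in the queues of $m\ge2$ processors. Let $w_i(t)$
be the length of queue $i$ at time $t$. During step $t$, each processor with a
nonempty queue executes one task. Each of the $r_t$ others sends a request to
one of the other $m-1$ processors, chosen uniformly and independently. An active
processor $i$ that receives requests shares its $w_i(t)-1$ remaining tasks as
evenly as possible with one of the senders. All other requests fail. The
makespan $C_{\max}$ is the first time at which all queues are empty.

\subsection{Potential function and expected decrease}

Among the potentials $\sum_iw_i(t)^\nu$ of \cite[Section~5.1]{TGT}, we choose
\[
  \Phi_t=\sum_{i=1}^m w_i(t)^3 .
\]
If a queue of length $w\ge1$ receives a request, it is replaced by two queues of
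length at most $w/2$. Together they contribute at most $w^3/4$ to
$\Phi_{t+1}$. Otherwise it contributes at most $w^3$, and this second case has
conditional probability $(1-\frac1{m-1})^{r_t}\le e^{-r_t/m}$. Summing over the
queues, we obtain
\begin{equation}
  \expect{\Phi_{t+1}\mid\F_t}
  \le\Bigl(\frac14+\frac34\,e^{-r_t/m}\Bigr)\Phi_t
  \le\Bigl(\frac14+\frac3{4e}\Bigr)^{r_t/m}\Phi_t .
  \label{eq:unit}
\end{equation}
The last inequality is the concavity of $y\mapsto y^{r_t/m}$, applied at the
points $1$ and $1/e$.

\subsection{Bound on the makespan}

\begin{theorem}
\label{thm:unit}
For $W\ge1$ unit independent tasks on $m\ge2$ processors, any initial placement
and any $0<\epsilon\le1$, the above scheduler satisfies
\begin{itemize}
\item[(i)] $\expect{C_{\max}}\le\frac Wm+3.24\log_2W+2.56$;
\item[(ii)] $\proba{C_{\max}\ge\frac Wm+3.24\log_2W+1.08\log_2\frac1\epsilon+1}\le\epsilon$.
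\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:unit}, Theorem~\ref{thm:main} applies with
$h(r)=(\frac14+\frac3{4e})^{r/m}$. The ratio defining $\lambda$ does not depend
on $r$, and
\[
  \lambda=\frac1{2-\log_2(1+3/e)}<1.08 .
\]
The potential is below $1$ exactly when all queues are empty, so
$\tau=C_{\max}$. In each earlier step, every processor either executes a task or
sends a request. Hence $mC_{\max}=W+R$. Finally, $1\le\Phi_0\le W^3$. Part (i)
now follows from Theorem~\ref{thm:main}(ii) and $1+1.08/\ln2<2.56$. Part (ii)
follows from Theorem~\ref{thm:main}(i) with $u=m\lambda\log_2(1/\epsilon)$.
\end{proof}

Part (i) implies \cite[Theorem~3]{TGT}, where the additive constant is
$1+3.24/(2\ln2)>3.33$.

\section{Concluding remarks}
\label{sec:conclusion}

The main theorem of~\cite{TGT} reduces to inequalities \eqref{eq:kept} and
\eqref{eq:discarded}. The table shows how each of the three arguments reaches
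its tail bound.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{5.4cm}|p{3.1cm}}
 & Route to the tail bound & Extra input\\
\hline
\cite{TGT} & finite horizon, backward induction on conditional tails, case
distinction, limit & none\\
\hline
\cite{GKTW} & supermartingale, optional stopping, exponential moment, Markov's
inequality & positive lower bound on $\Phi_\tau$\\
\hline
This note & add \eqref{eq:kept} and \eqref{eq:discarded}, sum over $t$ & none\\
\hline
\end{tabular}
\end{center}
\medskip

Steps without requests, a potential that jumps to zero and the event
$\tau=\infty$ need no separate treatment. We have not revisited the other
applications in~\cite{TGT} (initial placement, cooperating thieves, weighted
tasks and precedence constraints). They use the main theorem only through its
statement, so the proof above can replace the original one there as well.

\end{document}
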